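# ShiftMuon: The Price of Unpredictable Resources in Decentralized Training Is $n^{1/2\pm o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource-aware optimizers let each client choose its precision from the budget it has at the moment. We determine how much they lose by not knowing the budgets in advance. We study stochastic gradients that are compressed and combined along changing aggregation trees of $n$ stateless clients. For batch size $m\le n$ and compression ratio $\omega$, the worst-case slowdown of the best online protocol, relative to the best protocol with foresight, is $\min\{m,n/m,\omega\}$ up to a factor $n^{o(1)}$. Its largest value is $n^{1/2\pm o(1)}$. The lower bound covers all randomized, nonlinear and adaptive encoders, and it holds on a fixed, known graph where only the bit budgets change. It also applies to whole training runs: on a family of smooth nonconvex objectives, Muon with foresight needs $H$ rounds, while every online optimizer needs $Hn^{1/2-o(1)}$. The matching upper bound is attained by *ShiftMuon*, in which a client needs to know only its own current budget.

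## 1 Introduction

Decentralized training runs on devices whose resources keep changing. Adriana (Qiao et al., 2026) and RADeMuon (Anonymous, 2027) therefore let precision vary across clients and rounds. The analysis of RADeMuon bounds the error of one algorithm under a given precision profile. It does not say whether reacting to the current budget makes good use of that profile. For sending data to a destination, reacting is enough, because random network coding attains the minimum cut without knowing the network (Ho et al., 2006). Training differs because messages must also be *added* on the way.

Under strong compression, addition creates a conflict. If all clients send the same coordinates, relays can add their messages, but few coordinates are covered. If clients send different coordinates, many are covered, but relays must discard most of them. Foresight resolves the conflict, since clients whose messages will meet can choose the same coordinates. An online client must choose before it knows which relays will have resources.

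Showing that no better code exists meets three obstacles. **(i) Cuts reveal nothing.** Every realized network in our construction delivers the required batch in one round if it is known in advance. **(ii) Information budgets reveal nothing either.** If budgets limited only the mutual information between a message and the data, clients could send their whole gradient plus noise, and relays could add without loss. A proof must use the finiteness of the message alphabet. **(iii) Encoders are arbitrary.** They may be nonlinear and adapted to all earlier rounds, so the set of coordinates that a message carries is not even defined. We ask: *how much slower must training be when precision follows the available resources than when those resources are known in advance?*

Table 1: Optimality results for communication-limited aggregation and training.

| Work | Network | Resources | Result |
|---|---|---|---|
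| Braverman et al. (2016); Barnes et al. (2020) | Shared channel | Known | Bits needed for estimation |
| Huang et al. (2022) | Server | Fixed compression ratio | Round complexity |
| Huang & Yuan (2022) | Time-varying | Uncompressed | Round complexity |
| Tyurin (2026) | Static, multi-hop | Known bandwidths | Time complexity |
| **This paper** | Changing trees | Unpredictable | Slowdown $\min\{m,n/m,\omega\}\,n^{\pm o(1)}$ |

Our contributions are as follows.

- We prove that every online protocol can be forced to take $n^{1/2-o(1)}$ rounds for a batch that foresight delivers in one round (Theorem 2). The main tool shows that merging *randomly grouped* weak messages barely strengthens them, except in a few features shared by the whole population.
- We show that this loss recurs at every step of a nonconvex training run, for every online optimizer (Theorem 3).
- We show that alternating two elementary compression modes is optimal in the worst case, up to $n^{o(1)}$ (Theorem 1). This gives a convergence guarantee for Muon with finitely many Newton–Schulz (NS) steps (Corollary 1).

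## 2 Related Work

Bit lower bounds for estimation and optimization use strong data processing or Fisher information (Braverman et al., 2016; Barnes et al., 2020; Kim, 2026). Multi-hop converses use network cuts (Xu & Raginsky, 2017). Zhou & Sun (2026) and Tyurin (2026) study all-reduce and training on known networks, while Huang & Yuan (2022) and Liang et al. (2026) treat changing graphs without compression. Compressors designed for addition in transit include PowerSGD (Vogels et al., 2019) and DynamiQ (Han et al., 2026). Permutation compressors assign different coordinates to different workers (Szlendak et al., 2022), and our protocol with foresight applies that idea to subtrees. We know of no earlier separation between online and clairvoyant gradient aggregation.

The two modes of ShiftMuon are standard random sparsifiers. Our contribution is their optimality. The proofs adapt density-restoring partitions and low-entropy decompositions (Göös et al., 2017; Eldan, 2020), Maurey's sampling method as used by Rudelson & Vershynin (2008), mistake-bound compression of transcripts (Hardt & Rothblum, 2010), and chain objectives (Carmon et al., 2020; Arjevani et al., 2023).

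## 3 Method

### 3.1 Problem Setup

We minimize $f(X)$ over $X\in\mathbb R^{r\times c}$, where $r\le c$ and $d=rc$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letter $C$ denotes universal constants.

**Definition 1 (Schedule).** The schedule of a round is a tree consisting of a root and at most $n$ clients, with a budget of $B_v$ bits for each client $v$. Each leaf is a *worker* and evaluates one stochastic gradient. The other clients are *relays*. Clients act in stages, children before parents, and each sends one message of $B_v$ bits to its parent.

Clients with budget zero are deleted together with their subtrees, as are relays left without workers. A device that both computes and relays is represented by two nodes. Budgets below $d$ correspond to less than one bit per entry.

Between rounds the root sees the completed schedule, has unlimited memory, and may broadcast anything. Clients keep no private data between rounds. Equivalently, each round recruits fresh clients.

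**Definition 2 (Protocols).** Queries and messages may be arbitrary functions of a client's inputs, the root's broadcasts, and public or private coins. In an *online* protocol they may also depend on the entire schedule up to the client's own stage, that is, on who has acted, with what budget, and on whose messages. In a *clairvoyant* protocol they may depend on all schedules, including future ones.

**Definition 3 (Batch time).** Let schedules be drawn independently from a law $\mathcal D$. Let workers hold independent samples from an unknown distribution on $[-1,1]^d$ with mean $\mu$. A protocol *delivers batch $m$* if, for every such distribution, the root outputs $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|_2^2\le d/m$. The least numbers of rounds needed by online and clairvoyant protocols are $\tau_{\rm on}(\mathcal D,m)$ and $\tau_{\rm cl}(\mathcal D,m)$. Both kinds of protocol may know $\mathcal D$.

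### 3.2 Algorithm Design

A worker rounds each entry $x$ of its sample to a random sign with mean $x$. A *record* consists of a coordinate, a number of signs, and the number of positive signs among them. It fits in
$$w=\lceil\log_2(d(n+1)^2)\rceil$$
bits. Client $v$ can therefore send $k_v=\min\{d,\lfloor B_v/w\rfloor\}$ records.

**Algorithm 1: Shift aggregation.** Alternate between two kinds of round.

1. *Aligned round.* The root announces a uniform shift $o\in\mathbb Z_d$. Client $v$ sends records for coordinates $o+1,\dots,o+k_v$. Relays add the records they receive for these coordinates.
2. *Scattered round.* Worker $u$ draws its own uniform shift $o_u$ and sends records for $o_u+1,\dots,o_u+k_u$. Relay $v$ forwards up to $k_v$ of its incoming records, taking them in a fixed order that ignores their contents.

For each coordinate, the root outputs the average of all signs received, or zero if there are none.

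**Algorithm 2: ShiftMuon.** For $k=0,\dots,H-1$:

1. Run Algorithm 1 on stochastic gradients at $X_k$, scaled to $[-1,1]^d$. Undo the scaling to obtain $\hat G_k$.
2. Set $U_0=\hat G_k/\|\hat G_k\|_F$, with $0/0=0$, and $U_{j+1}=\frac12(3I-U_jU_j^\top)U_j$ for $j<J$.
3. Broadcast $X_{k+1}=X_k-\eta U_J$.

## 4 Convergence Analysis

### 4.1 Assumptions and basic guarantees

**Assumption 1 (Smoothness).** $f(X_0)-\inf f\le\Delta$, and $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

**Assumption 2 (Oracle).** Given the query points, stochastic gradients are unbiased and independent of each other and of the schedule. Their entries lie in $[-G,G]$. We write $\sigma^2=dG^2$.

Assumption 2 allows heterogeneous data when workers are sampled from a client population.

**Assumption 3 (Resources).** Schedules are drawn independently from $\mathcal D$, and every nonzero budget is at least $\max\{w,d/\omega\}$, where $\omega\ge1$.

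For a schedule, let $\kappa_u$ be the smallest $k_v$ on the path from worker $u$ to the root, including $u$. Let $N_p=|\{u:\kappa_u\ge p\}|$. Let $\Phi$ be the number of records that reach the root in a scattered round.

**Lemma 1 (Finite NS).** *If $J\ge2\log_2r$, then $\|U_J\|_{\rm op}\le1$ and $\langle\hat G_k,U_J\rangle\ge\frac12\|\hat G_k\|_*$.*

Estimates of this kind are known (Kim & Oh, 2026; Mishra et al., 2026). We include a short proof.

**Lemma 2 (Online collection).** *Algorithm 1 delivers batch $m$ in $2\lceil8m\ln(2m)/\nu\rceil$ rounds, where*
$$\nu=\max\Big\{\frac1d\,\mathbb E\sum_{p=1}^d\min\{m,N_p\},\ \ \frac1{2d}\,\mathbb E\min\{\Phi,d\}\Big\}.\tag{1}$$

**Lemma 3 (Limits of foresight).** *Let $m\ge100$ and $\tau=\tau_{\rm cl}(\mathcal D,m)<\infty$. Under Assumption 3,*
$$\tau\,\mathbb E\min\{\Phi,d\}\ge\frac d{Cw},\qquad \tau\,\mathbb E\min\{m,N_1\}\ge\frac mC,\qquad \tau\,\mathbb E\sum_pN_p\ge\frac{dm}{Cw}.\tag{2}$$

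### 4.2 Main results

**Theorem 1 (Upper bound).** *Under Assumption 3, for every $m\ge100$, Algorithm 1 delivers batch $m$ within*
$$C\log^2(ndm)\cdot\min\Big\{m,\ 1+\frac nm,\ \omega\Big\}\cdot\tau_{\rm cl}(\mathcal D,m)$$
*rounds.*

**Corollary 1 (Convergence of ShiftMuon).** *Suppose Assumptions 1–3 hold. Take $\eta=\varepsilon/(3L)$, $H=\lceil18L\Delta/\varepsilon^2\rceil$, $m=\max\{100,\lceil81r\sigma^2/\varepsilon^2\rceil\}$ and $J=\lceil2\log_2r\rceil$. Then $\frac1H\sum_{k<H}\mathbb E\|\nabla f(X_k)\|_*\le\varepsilon$ after*
$$\tilde O\big(\min\{\sqrt n,\omega\}\cdot H\,\tau_{\rm cl}(\mathcal D,m)\big)$$
*rounds.*

The main result is that no online protocol improves on Theorem 1 in the worst case by more than a subpolynomial factor. For $100\le m\le n$, put
$$F=\big\lceil e^{\sqrt{\ln n\,\ln\ln n}}\big\rceil=n^{o(1)},\qquad R=\min\{m,n/m,\omega\},\qquad\tau=\lfloor R/F^{15}\rfloor.\tag{3}$$

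**Theorem 2 (Lower bound).** *Let $n$ exceed a universal constant, and suppose $\tau\ge1$. There are a dimension $d$ and a law $\mathcal D$ satisfying Assumption 3 such that*
$$\tau_{\rm cl}(\mathcal D,m)=1\qquad\text{and}\qquad\tau_{\rm on}(\mathcal D,m)>\tau.$$
*The law can be realized on one fixed, known graph by varying only the budgets.*

Taking $m=\omega=\lceil\sqrt n\rceil$ gives the slowdown $n^{1/2-o(1)}$. This is not a start-up cost, and it cannot be avoided by optimizing without minibatches.

**Theorem 3 (Separation for training).** *Let $d,\tau,\mathcal D$ be as in Theorem 2, and let $H\le n^{(\ln n)/4}$. There is a finite family of objectives on $d\times dH$ matrices satisfying Assumption 1 with $X_0=0$, $L\le C$ and $\Delta\le2H$, whose oracles are unbiased and bounded, with the following properties.*

1. *On every member, clairvoyant Muon reaches a stationary point in $H$ rounds with probability at least $0.99$.*
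2. *On a uniformly random member, the output $X$ of any online protocol after $H\tau$ rounds satisfies $\|\nabla f(X)\|_*\ge1/60$ with probability at least $0.99$.*

**Remark 1.** Each of the three terms in Theorem 1 corresponds to a simple strategy.

- **Batch size $m$.** Forwarding raw entries forgoes addition, which saves at most a factor $m$.
- **Surplus $n/m$.** Aligning all workers oversamples a coordinate by at most a factor $n/m$.
- **Compression $\omega$.** Aligned rounds cover the model in about $\omega$ rounds. With at least one bit per entry, as in RADeMuon, foresight is worth only logarithmic factors. Under stronger compression its value can grow linearly in $\omega$, until $\omega\approx\sqrt n$.

**Remark 2 (Scope).** The hard instance has $d\le\sqrt n$ and messages of $O(\log n)$ bits. We do not prove the lower bound for long messages with $d\gg n$. Theorem 1 concerns trees, and the slowdown could be larger when a message has several active recipients. Client state, such as error feedback, does not help when every round uses fresh clients. In terms of the total population $N=n\tau$, Theorem 2 therefore gives a slowdown of $N^{1/3-o(1)}$ against stateful protocols as well. The sharp exponent for stateful clients is open.

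## 5 Conclusion

On changing aggregation trees, following the available resources can cost a factor $n^{1/2\pm o(1)}$ relative to knowing them in advance, and two elementary sparsifiers already attain this factor. No better quantizer or code removes it. Avoiding the loss requires information about future routes or budgets, or messages large enough to carry most of the model.

## A Proof of Theorem 2

### A.1 Preliminaries and technical lemmas

**Notation.** In Appendices A and B, $n$ is sufficiently large, $F$ is as in (3), $\ell=(\ln n)^2$ and $\delta=e^{-\ell}$. Messages have $B\le\ell$ bits, so there are at most $1/\delta$ of them. For a function $\Psi$ of $\theta\sim\pi$ and a set $E$, write $\Psi(E)=\mathbb E[\Psi(\theta)\mid\theta\in E]$. For a probability vector $q$ and $M\le1$, let $\mathcal K(q,M)$ be the set of probability vectors $p$ with $|p(y)-q(y)|\le Mq(y)$ for all $y$. Distances between laws are in total variation.

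**Lemma S.1 (Conditional means).** *If $\mathbb Ee^Z\le e^K$, then $\mathbb E[Z\mid\mathcal E]\le K+\ln(1/\Pr\mathcal E)$ for every event $\mathcal E$ of positive probability. In particular, if $\mathbb Ee^{\langle u,S\rangle}\le e^{v\|u\|^2/2}$ for all $u$, then $\|\mathbb E[S\mid\mathcal E]\|^2\le2v\ln(1/\Pr\mathcal E)$.*

*Proof.* Jensen's inequality gives $e^{\mathbb E[Z\mid\mathcal E]}\le e^K/\Pr\mathcal E$. For the second claim, take $Z=\langle u,S\rangle$ with $u=\mathbb E[S\mid\mathcal E]/v$. □

**Lemma S.2 (Clipping).** *For probability vectors $p,q$,*
$$\operatorname{dist}(p,\mathcal K(q,M))\le\sum_y\big(|p(y)-q(y)|-Mq(y)\big)_+.$$

*Proof.* Call the right side $e$. Clip $p-q$ entrywise to $[-Mq,Mq]$. This changes it by $e$ in $\ell_1$, so its sum now has absolute value at most $e$. Shrink its positive or negative part until the sum is zero, and add $q$. The result lies in $\mathcal K(q,M)$ and is within $2e$ of $p$ in $\ell_1$. □

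**Lemma S.3 (Regular cells).** *Let $\pi$ have finite support, let $\Psi$ map into the unit ball of a Hilbert space, and let $\beta>0$. The support can be split into a remainder of mass less than $\delta$ and at most $e^{1/\beta}/\delta$ cells, such that for every cell $A$ and nonempty $E\subseteq A$,*
$$\|\Psi(E)-\Psi(A)\|^2\le\beta\Big(1+\ln\frac1{\pi(E\mid A)}\Big).$$

*Proof.* While the remaining set $\Omega$ has mass at least $\delta$, remove a nonempty $A\subseteq\Omega$ that maximizes $\|\Psi(A)\|^2+\beta\ln\pi(A)$. Comparison with $\Omega$ gives $\pi(A)\ge\delta e^{-1/\beta}$, which bounds the number of cells.

Let $p=\pi(E\mid A)<1$ and $D=\Psi(E)-\Psi(A)$. Comparison with $E$ gives
$$\|D\|^2+2\langle\Psi(A),D\rangle\le\beta\ln(1/p).$$
Since $\Psi(A\setminus E)=\Psi(A)-\frac p{1-p}D$, comparison with $A\setminus E$ gives
$$-\frac{2p}{1-p}\langle\Psi(A),D\rangle\le\beta\ln\frac1{1-p}\le\frac{\beta p}{1-p}.$$
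Thus $-2\langle\Psi(A),D\rangle\le\beta$. Adding this to the first inequality proves the claim. □

The next lemma transfers regularity from a population to a random group. The set $E$ may be chosen after the group is seen.

**Lemma S.4 (Random groups).** *Let $F\le N\le n$, and let $t_1,\dots,t_N$ map $\theta\sim\pi$ into unit balls of Hilbert spaces. Suppose that $\frac1N\sum_i\|t_i(E)\|^2\le F^{-3}$ whenever $\pi(E)\ge\delta$. Let $\mathcal G$ be a uniform $F$-subset of $[N]$. With probability at least $1-\delta$,*
$$\sum_{i\in\mathcal G}\|t_i(E)\|^2\le C\ell^3\quad\text{for every }E\text{ with }\pi(E)\ge\delta.$$

*Proof.* Fix a power of two $\rho\in[F^{-1/2},1]$. Put $k=\lceil128\ell/\rho^2\rceil$ and $z=\lceil(k+2)\ell\rceil$. For a tuple $\vec\theta=(\theta_1,\dots,\theta_k)$, let
$$Z(\vec\theta)=\Big\{i:\Big\|\frac1k\sum_{s=1}^kt_i(\theta_s)\Big\|>\frac\rho2\Big\}.$$
Call the tuple a *witness* for $\mathcal G$ if $|Z|\le N/F$ and $|Z\cap\mathcal G|\ge z$. A fixed tuple is a witness with probability at most $\binom Fz F^{-z}\le1/z!\le e^{-z}$.

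Suppose that some $E$ with $\pi(E)\ge\delta$ has $\|t_i(E)\|>\rho$ for at least $z$ indices $i\in\mathcal G$. Draw the tuple independently from $\pi(\cdot\mid E)$. For each $i$, the distance of the empirical mean from $t_i(E)$ has expectation at most $k^{-1/2}\le\rho/8$. By McDiarmid's inequality it exceeds $\rho/4$ with probability at most $e^{-k\rho^2/128}\le\delta$. So with probability at least $1-N\delta\ge1/2$,
$$\{i:\|t_i(E)\|>\rho\}\subseteq Z\subseteq\{i:\|t_i(E)\|>\rho/4\}.$$
The last set has at most $16NF^{-3}/\rho^2\le N/F$ elements. The witnesses for such a $\mathcal G$ therefore have $\pi^{\otimes k}$-measure at least $\delta^k/2$. By Markov's inequality, such a $\mathcal G$ occurs with probability at most $2\delta^{-k}e^{-z}\le2\delta^2$.

Take a union bound over the at most $\ell$ values of $\rho$. Outside the resulting event, for every admissible $E$, indices with norm in $(\rho,2\rho]$ contribute at most $4\rho^2z\le C\ell^2$. Indices with norm at most $2F^{-1/2}$ contribute at most $4$. Summing over $\rho$ proves the lemma. □

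Adding $F$ aligned messages multiplies their bias by about $\sqrt F$. We now show that, once a short description of $\theta$ is revealed, a random group gains only a polylogarithmic factor.

**Lemma S.5 (One random merge).** *Let $\theta\sim\pi$ have finite support, $F\le N\le n$ and $16F^2M\le1$. Given $\theta$, let $Y_1,\dots,Y_N$ be independent with laws $P_i(\cdot\mid\theta)\in\mathcal K(q_i,M)$. There is a function $W(\theta)$ with at most $e^{3\ell F^3}$ values and the following property.*

*Let $\mathcal G$ be a uniform $F$-subset, and let $\varphi$ map $(Y_i)_{i\in\mathcal G}$ to $B$ bits, with the pair $(\mathcal G,\varphi)$ independent of $\theta$. Let $p(\cdot\mid\theta)$ be the law of the output given $(\theta,\mathcal G,\varphi)$. Then some $q$ depending only on $(W,\mathcal G,\varphi)$ satisfies*
$$\mathbb E\operatorname{dist}\big(p(\cdot\mid\theta),\mathcal K(q,C_1\ell^2M)\big)\le5\delta,$$
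*where $C_1$ is universal.*

*Proof.* Write $P_i(\cdot\mid\theta)=q_i(1+Ms_i(\theta))$, where $|s_i|\le1$, and regard $s_i(\theta)$ as an element of $L^2(q_i)$. Apply Lemma S.3 to $\Psi=N^{-1/2}(s_1,\dots,s_N)$ with $\beta=1/(2\ell F^3)$. Let $W$ name the part containing $\theta$. The remainder contributes at most $\delta$ to the expected distance.

Condition on a cell $A$. The functions $t_i=(s_i-s_i(A))/2$ satisfy the hypothesis of Lemma S.4. At the cost of another $\delta$, assume its conclusion for $\mathcal G$. Put
$$\bar q_i=q_i(1+Ms_i(A)),\qquad e_i(\theta)=P_i(\cdot\mid\theta)/\bar q_i-1.$$
Each $e_i(\theta)$ is a function of $Y_i$, is centered under $\bar q_i$, and is bounded by $4M$. For every $E$ with $\pi(E\mid A)\ge\delta$,
$$\sum_{i\in\mathcal G}\|e_i(E)\|_{L^2(\bar q_i)}^2\le8M^2\sum_{i\in\mathcal G}\|t_i(E)\|^2\le C\ell^3M^2.\tag{S.1}$$

Let $\bar{\mathbb E}$ denote expectation under $\bigotimes_i\bar q_i$, and let $q$ be the corresponding law of $\varphi$. For $q(y)>0$,
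$$\frac{p(y\mid\theta)}{q(y)}=\bar{\mathbb E}\Big[\prod_{i\in\mathcal G}(1+e_i(\theta))\,\Big|\,\varphi=y\Big].$$
This ratio lies in $[0,2]$. It differs from $1+\Lambda_y(\theta)$ by at most $(4FM)^2\le M$, where
$$\Lambda_y(\theta)=\bar{\mathbb E}\Big[\sum_{i\in\mathcal G}e_i(\theta)\,\Big|\,\varphi=y\Big].$$

Fix $y$ with $q(y)\ge\delta^2$ and $E$ with $\pi(E\mid A)\ge\delta$. Let $Z=\pm\sum_{i\in\mathcal G}e_i(E)/(\ell M)$. Its summands are independent, centered and bounded by $1$. The inequality $e^x\le1+x+x^2$ and (S.1) give $\bar{\mathbb E}e^Z\le e^{C\ell}$. Lemma S.1 then yields
$$|\Lambda_y(E)|\le C_2\ell^2M$$
for a universal $C_2$. Hence each of the two sets $\{\theta:\pm\Lambda_y(\theta)>C_2\ell^2M\}$ has conditional mass less than $\delta$, since otherwise it could serve as $E$.

Take $C_1=C_2+1$ and apply Lemma S.2. Each $y$ with $q(y)\ge\delta^2$ contributes at most $2\delta q(y)$ in expectation. The other outputs contribute at most $2^B\delta^2\le\delta$ in total. All contributions sum to at most $5\delta$. □

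### A.2 The hard instance

Let $h$ be the least integer with $F^h\ge m$, and put $d=\lfloor R/(F\ell^4)\rfloor$. Since $\tau\ge1$, we have $m\ge F^{15}$ and $d\ge F^{13}$.

**Schedules.** Level $j\in\{0,\dots,h\}$ has $dF^{h-j}$ clients, and level $0$ consists of the workers. After level $j<h$ has acted, a uniform permutation divides its messages into groups of $F$, one for each client of level $j+1$. The $d$ clients of level $h$ report to the root. Every budget is $B=w\le\ell$.

There are at most $2dF^h\le2n/\ell^4$ clients. Since $d\le\omega$, Assumption 3 holds.

**Samples.** Let $\theta$ be uniform on $\{\pm1\}^d$, let $a=\ell/\sqrt m$, and define
$$P_\theta(x)=2^{-d}\big(1+\operatorname{clip}_{[-1,1]}(a\langle\theta,x\rangle)\big),\qquad x\in\{\pm1\}^d.$$
Write $\mathbb E_0$ for expectation under uniform $x$. Since $a^2d\le\ell^{-2}$, Hoeffding's inequality gives
$$\mathbb E_0\big|a\langle\theta,x\rangle-\operatorname{clip}(a\langle\theta,x\rangle)\big|\le2ad\,e^{-\ell^2/2}\le\delta.\tag{S.2}$$
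By symmetry and (S.2), $P_\theta$ has mean $a'\theta$ for some $a'\ge a/2$ independent of $\theta$.

**Proposition S.6.** *Suppose an online protocol runs for $\tau$ rounds on this instance, and the root then lists at most $n^2$ vectors in $[-\frac12,\frac12]^d$. The probability that some listed $z$ has $\langle z,\theta\rangle>d/8$ is at most $6n^2\delta$.*

*Proof.* Condition on all coins, so that the protocol is deterministic. We construct an *ideal process* round by round. It has the same schedules, makes additional announcements about $\theta$, and uses slightly different message laws. The protocol ignores the announcements. Posteriors below are those of the ideal process, given the announcements, the schedules revealed so far, and the root's earlier inputs.

*Step 1: Workers.* For worker $v$ and message $y$, let $u_v(y)$ be the probability of $y$ under uniform $x$, and let $g_v(y)=\mathbb E_0[x\mid y]$. Call $(v,y)$ *heavy* if $u_v(y)\ge\delta^2$. Lemma S.1 gives $\|g_v(y)\|^2\le4\ell$ for heavy pairs.

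We maintain a vector $\hat\theta$ across all rounds, initially zero. While some heavy pair of the current round has
$$|\langle g_v(y),\theta-\hat\theta\rangle|>\ell^2,$$
announce the round, the first such pair, and the sign of this inner product. Then add $\pm\frac\ell4g_v(y)$ to $\hat\theta$, using that sign.

Each update lowers $\|\theta-\hat\theta\|^2$ by at least $\ell^3/4$. There are therefore at most $4d/\ell^3$ updates in the *entire run*. Each has at most $2\tau n2^B\le e^{2\ell}-1$ possible descriptions, so these announcements form one of at most $e^{8d/\ell^2}$ sequences.

When the updates stop, let $\theta^\circ$ be the first sign vector that passes all current tests against $\hat\theta$. It exists because $\theta$ passes them. Let $q_v$ be the law of the worker's message under $P_{\theta^\circ}$.

By (S.2), the message law under any $\theta$ is within $\delta$ in $\ell_1$ of $u_v(y)(1+a\langle\theta,g_v(y)\rangle)$. For heavy pairs,
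$$|a\langle\theta-\theta^\circ,g_v(y)\rangle|\le2a\ell^2,\qquad|a\langle\theta^\circ,g_v(y)\rangle|\le2a\sqrt{d\ell}\le\tfrac12.$$
Apply Lemma S.2 with $M_0=4a\ell^2$. Heavy messages contribute at most $3\delta$. The others contribute at most $2\delta$, because $P_\theta\le2\cdot2^{-d}$. We replace the true message law by a nearest point of $\mathcal K(q_v,M_0)$, at distance at most $5\delta$.

*Step 2: Relays.* Put $M_j=(C_1\ell^2)^jM_0$. Since $h\le1+\ln n/\ln F$,
$$M_h\le F^{4+o(1)}/\sqrt m\le F^5/\sqrt m,\qquad16F^2M_h\le1.\tag{S.3}$$
Suppose the ideal laws at level $j$ lie in sets $\mathcal K(q_v,M_j)$, where the $q_v$ are determined by the information revealed so far. Apply Lemma S.5 to these laws and the current posterior, and announce $W(\theta)$.

The protocol is online, so these laws and $W$ are fixed before the next permutation is drawn. That permutation is independent of $\theta$ and determines each relay's group and encoder. Lemma S.5 therefore applies to every relay of level $j+1$. We replace the law of its output on ideal inputs by a nearest point of $\mathcal K(q_v,M_{j+1})$, at expected distance at most $5\delta$.

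At the end of the round, the ideal process draws the root's $d$ inputs independently from their ideal laws. Total variation is subadditive over independent components and does not increase under an encoder. The replacement errors therefore add over the clients of a round. Coupling successive rounds shows that the real and ideal processes are within $5n\tau\delta\le5n^2\delta$.

*Step 3: Counting.* The number of possible announcement sequences is at most
$$\exp\big(8d/\ell^2+3\ell F^3h\tau\big)=e^{o(d)}.$$
Fix one such sequence $\mathbf w$. Let $Q_{\mathbf w}$ be the process that takes these announcements as given and draws the root's inputs from the reference laws $q_v$. Where $\mathbf w$ is impossible, define $q_v$ arbitrarily. Under $Q_{\mathbf w}$ the list is independent of $\theta$. By Hoeffding's inequality, the success event $\mathcal S$ has
$$Q_{\mathbf w}(\mathcal S)\le n^2e^{-d/32}.$$

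Let $P_{\mathbf w}$ use the ideal laws as long as the true announcements agree with $\mathbf w$, and the reference laws afterwards. Relative to $Q_{\mathbf w}$, each of its $d\tau$ messages has a conditional likelihood ratio with mean $1$ and values in $[1-M_h,1+M_h]$. By Cauchy–Schwarz,
$$P_{\mathbf w}(\mathcal S)\le(1+M_h^2)^{d\tau/2}\,Q_{\mathbf w}(\mathcal S)^{1/2}\le e^{-d/64+o(d)},$$
where we used $M_h^2\tau\le F^{-5}$. The ideal success probability is at most $\sum_{\mathbf w}P_{\mathbf w}(\mathcal S)\le\delta$. Adding the coupling error finishes the proof. □

### A.3 Proof of Theorem 2

*With foresight.* Every worker below the $j$-th top client sends a random sign for coordinate $j$, and relays count the positive signs. Each coordinate receives $F^h\ge m$ samples, so $\tau_{\rm cl}=1$.

*Online.* Suppose batch $m$ is delivered in $\tau$ rounds. With probability at least $1/2$ we have $\|\hat\mu-a'\theta\|^2\le2d/m$. In that event at most $8d/\ell^2$ signs of $\hat\mu$ are wrong, so $z=\frac12\operatorname{sign}\hat\mu$ has $\langle z,\theta\rangle>d/8$. This contradicts Proposition S.6.

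*On a fixed graph.* A Beneš network with $O(N\log N)$ two-by-two switches realizes every permutation of $N$ inputs by disjoint paths (Beneš, 1964). Place one between each pair of consecutive levels, and attach each relay to $F$ fixed outputs. Make every wire a client. Replace every switch by four clients, one for each input–output pair. The resulting graph has $O((n/\ell^4)\log n)\le n$ clients.

To realize a permutation, give budget $w$ to the clients on its paths and zero to the other new clients. Each active intermediate client hears a single message. Any processing that it does can be done instead by the relay at the end of its path, which knows the whole permutation. The lower bound therefore still applies. The clairvoyant protocol simply forwards along the paths. □

## B Proof of Theorem 3

**The objectives.** Write $X$ as $H$ square blocks side by side, and let $x_k\in\mathbb R^d$ be the diagonal of block $k$. Define $\psi$ and $\phi$ by
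$$\psi(0)=\phi(0)=0,\qquad\psi'(z)=(1-|z|)_+,\qquad\phi'(z)=\operatorname{clip}_{[-1,1]}(z).$$
Then $|\psi|\le\frac12$. Let $\Gamma$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. For $\theta_1,\dots,\theta_H\in\{\pm1\}^d$, set $y_0=1$ and
$$y_k=\frac1d\sum_j\theta_{k,j}\psi(x_{k,j}),\qquad f(X)=\sum_{k=1}^H\Big[\frac1d\sum_j\phi(x_{k,j})-\Gamma(y_{k-1})(1+y_k)\Big].$$
We have $f(0)-\inf f\le2H$, and
$$d\,\frac{\partial f}{\partial x_{k,j}}=\phi'(x_{k,j})-c_k\theta_{k,j}\psi'(x_{k,j}),\qquad c_k=\Gamma(y_{k-1})+\Gamma'(y_k)(1+y_{k+1}),\tag{S.4}$$
where the last term is absent for $k=H$.

Each $y_k$ is $d^{-1/2}$-Lipschitz in $x_k$. Each $c_k$ is bounded and Lipschitz in $(y_{k-1},y_k,y_{k+1})$. Hence $\nabla f$ is $(C/d)$-Lipschitz in the Frobenius norm. Since $X$ has $d$ rows, Assumption 1 holds with $L\le C$.

**Large gradients.** Suppose $y_H<\frac14$, and let $k$ be the first index with $y_k<\frac14$. Then $c_k\ge1$. Let $p$ be the fraction of indices $j$ with $\theta_{k,j}x_{k,j}\le0.4$. Since $\psi(0.4)=0.32$,
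$$\tfrac14>y_k\ge0.32(1-p)-\tfrac p2,$$
so $p>1/12$. For each of these indices, (S.4) gives $d\,\theta_{k,j}\,\partial f/\partial x_{k,j}\le-0.2$. The nuclear norm of a matrix is at least that of any block. Therefore
$$y_H<\tfrac14\quad\Longrightarrow\quad\|\nabla f(X)\|_*\ge\tfrac1{60}.\tag{S.5}$$

**The oracle.** Let $k(X)=1+\max\{l\ge0:y_l>\frac18\}$. If $k(X)=H+1$, return $\nabla f(X)$.

Otherwise put $k=k(X)$. Then $\Gamma(y_l)=\Gamma'(y_l)=0$ for all $l\ge k$. With these values fixed, (S.4) is affine in $\theta_k$ and involves no later $\theta_l$. Return that expression with $\theta_k$ replaced by $\xi/a'$, where $\xi\sim P_{\theta_k}$. This oracle is unbiased and bounded.

**With foresight.** Suppose $x_l=\theta_l/2$ for $l<k$ and $x_l=0$ for $l\ge k$. Then $y_l=3/8$ for $1\le l<k$. The oracle returns $-\xi/(a'd)$ on the diagonal of block $k$ and zero elsewhere.

One round of the protocol in Appendix A.3 recovers all signs of its mean, except with probability at most $de^{-\ell^2/8}$. The resulting sign matrix has equal singular values, so any number of NS steps returns a known positive multiple of it. A Muon step of operator norm $1/2$ sets $x_k=\theta_k/2$. After $H$ rounds, (S.4) gives $\nabla f=0$. A union bound proves part 1.

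**Online.** Divide time into $H$ epochs of $\tau$ rounds. Consider a modified run whose oracle, during epoch $k$, uses $1+\max\{l<k:y_l>\frac18\}$ in place of $k(X)$. It agrees with the real run until a query in some epoch $k$ has $y_l>\frac18$ for some $l\ge k$. Count the final output as a query of epoch $H$.

In the modified run, condition on $\theta_1,\dots,\theta_{k-1}$, the coins, and the history before epoch $k$. The vector $\theta_k$ is still uniform. Every reply in epoch $k$ can be generated from one sample of $P_{\theta_k}$ and independent coins. The epoch is thus an online protocol for the instance of Appendix A.2.

Its at most $n^2$ queries are determined by the root's view. Applying Proposition S.6 to their vectors $\psi(x_k)$ shows that some query has $y_k>\frac18$ with probability at most $6n^2\delta$. For $l>k$ the queries are independent of $\theta_l$, and Hoeffding's inequality gives the bound $n^2e^{-d/32}$.

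Since $H\le e^{\ell/4}$, the total failure probability is at most
$$6Hn^2\delta+H^2n^2e^{-d/32}\le0.01.$$
Outside this event the output has $y_H\le\frac18$, and (S.5) proves part 2. □

## C Proofs of Theorem 1 and Corollary 1

**Proof of Lemma 1.** One NS step maps a singular value $s\in[0,1]$ to $s'=s(3-s^2)/2\in[0,1]$, and
$$1-s'^2=(1-s^2)^2(1-s^2/4)\le(1-s^2)^2.$$
After $J$ steps the value $s_J$ therefore satisfies
$$s(1-s_J)\le se^{-2^Js^2}\le2^{-J/2}/\sqrt{2e}\le1/(2r).$$
Summing over singular values gives $\langle\hat G_k,U_J\rangle\ge\|\hat G_k\|_*-\frac12\|\hat G_k\|_F\ge\frac12\|\hat G_k\|_*$. □

**Proof of Lemma 2.** Fix a coordinate. An aligned round gives it $N_p$ signs, with $p$ uniform. In a scattered round, worker $u$ delivers a number $n_u$ of records that depends only on the schedule. These records include the coordinate with probability $n_u/d$, independently across workers. The coordinate thus receives a sign with probability at least $1-e^{-\Phi/d}\ge\min\{\Phi,d\}/(2d)$.

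The counts from successive pairs of rounds, capped at $m$, are independent with mean at least $\nu$. By Chernoff's bound, after $\lceil8m\ln(2m)/\nu\rceil$ pairs the total is at least $2m$, except with probability $1/(2m)$. The counts are independent of the signs. The conditional mean squared error is at most $1/(2m)$ in the first case and at most $1$ in the second. The total is at most $1/m$. □

**Proof of Lemma 3.** Use samples with independent $\pm1$ entries and mean $\mu$. Reveal all coins and schedules to the root.

*First two bounds.* Take $\mu=4\theta/\sqrt m$ with $\theta$ uniform. Delivering batch $m$ recovers all but $d/16$ signs in expectation. By Fano's inequality, the root learns at least $d/2$ bits about $\theta$. No round gives more than $d$ bits.

Consider the topmost clients that send exactly $k_v$ records in a scattered round. They separate the workers from the root, and their $k_v$ sum to $\Phi$. If $\Phi<d$, each of them has $B_v\le2wk_v$. A round therefore gives at most $2w\min\{\Phi,d\}$ bits, which proves the first bound.

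One sample carries at most $32d/m$ bits about $\theta$, and samples are independent given $\theta$. A round therefore also gives at most $32d\min\{m,N_1\}/m$ bits, which proves the second bound.

*Third bound.* Mark each client whose $k_v$ is strictly smaller than that of every client above it. In particular, all children of the root are marked. Assign each worker to the lowest marked client on its path, and let $n_v$ workers be assigned to $v$. Then
$$\sum_vn_vk_v=\sum_u\kappa_u=\sum_pN_p.$$

Reveal the marked messages from the bottom up. Given those already revealed, the message of $v$ is a function of $n_v$ fresh samples. For $\|\mu\|_\infty\le\frac12$, their score vector satisfies the hypothesis of Lemma S.1 with variance parameter $2n_v$, by Hoeffding's lemma. The score of the message is the conditional mean of this vector. As in Barnes et al. (2020), the trace of its Fisher information is therefore at most
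$$\min\{4n_vB_v,\,2n_vd\}\le8wn_vk_v.$$
By the chain rule, the trace for the whole run is at most $I=8w\tau\,\mathbb E\sum_pN_p$.

Use the product squared-cosine prior on $[-5/\sqrt m,5/\sqrt m]^d$, whose information trace is $\pi^2dm/25$. The van Trees inequality (Gill & Levit, 1995) gives
$$\frac dm\ge\mathbb E\|\hat\mu-\mu\|^2\ge\frac{d^2}{I+\pi^2dm/25}.$$
Hence $I\ge dm/2$. □

**Proof of Theorem 1.** We may assume $\tau_{\rm cl}<\infty$. We have $\min\{m,N_p\}\ge\min\{1,m/n\}N_p$. Also, every $k_v$ is at least $d/(2w\omega)$, so $N_p=N_1$ for at least that many values of $p$. Combining (1) with the three bounds in (2) gives
$$\frac m\nu\le Cw\,\tau_{\rm cl}\min\Big\{m,\ \omega,\ 1+\frac nm\Big\}.$$
Lemma 2 and $\tau_{\rm cl}\ge1$ complete the proof. □

**Proof of Corollary 1.** Let $e_k=\|\hat G_k-\nabla f(X_k)\|_*$. Delivering batch $m$ gives $\mathbb Ee_k\le\sigma\sqrt{r/m}\le\varepsilon/9$. Smoothness and Lemma 1 give
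$$f(X_{k+1})\le f(X_k)-\frac\eta2\|\nabla f(X_k)\|_*+\frac{3\eta}2e_k+\frac{L\eta^2}2.$$
Summing over $k$,
$$\frac1H\sum_{k<H}\mathbb E\|\nabla f(X_k)\|_*\le\frac{2\Delta}{\eta H}+\frac\varepsilon3+L\eta\le\varepsilon.$$
The round count follows from Theorem 1 and $\min\{m,1+n/m\}\le1+\sqrt n$. □
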